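# Sketching Degree-$q$ Tensor Powers with $\sqrt q$ Updates per Nonzero Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much work $q$ sparse sketches can share when their Kronecker product must preserve norms in the column span of $X^{\otimes q}$, for $X\in\mathbb R^{d\times n}$. Woodruff and Zandieh (2022) showed that, on dense data, $q$ correlated Hadamard sketches can be applied for the price of one. They asked whether CountSketch has such a variant. We consider oblivious sketches with unit columns, computed from $M$ shared counters with bounded cancellation. In this model the answer is negative, but a quadratic saving is possible: for $q\ge\log n$, the optimal number of updates per nonzero entry is $\Theta(\sqrt{q\log n}/\log M)$. This holds for all $M$ from a polynomial in $q$ and the condition number of the query up to order $n/q$. For queries of unrestricted condition number and large $n$, the optimal cost rises to $\Theta(q/\log M)$.

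## 1 Introduction

The degree-$q$ polynomial kernel of a dataset $X\in\mathbb R^{d\times n}$ is the Gram matrix of $X^{\otimes q}$, whose columns are the $q$-fold tensor powers of the columns of $X$. This matrix has $d^q$ rows, so many fast algorithms begin by compressing each of its $q$ modes. They draw sketches $S^{(1)},\dots,S^{(q)}\in\mathbb R^{m\times d}$ such that, for a fixed query matrix $V$,

$$\Big\|\Big(\bigotimes_{a=1}^q S^{(a)}X\Big)V\Big\|_F^2\in(1\pm\epsilon)\,\|X^{\otimes q}V\|_F^2. \tag{1}$$

Independent CountSketches satisfy (1). Applying them separately takes $q\cdot\mathrm{nnz}(X)$ operations, although they all read the same data.

Woodruff and Zandieh (2022, Lemma 4.1) removed the factor $q$ for dense data. They used subsampled randomized Hadamard transforms (SRHTs) with common signs, which can be applied together in time $O(nd\log d+qmn)$. Here $m$ grows linearly with a condition number $\kappa$ of the query. This lemma drives their samplers for polynomial, Gaussian and neural tangent kernels. In their Sections 1.2 and 4.1 they leave open whether sparse sketches can be correlated in the same way, which would replace $nd$ by $\mathrm{nnz}(X)$.

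We study this question for sketches that work as CountSketch does. Each nonzero entry of a data point updates $t$ out of $M$ counters, and all $q$ sketches are linear functions of the counters. Definition 2.2 gives the model, including a cancellation parameter $\chi$ that equals $1$ for the standard sparse sketches.

### 1.1 Our Main Results

In this summary $\epsilon$, the failure probability and $\chi$ are constants, and $d\ge n$.

- *Can sparse sketches satisfy (1) with a polylogarithmic number of updates per nonzero entry?*

  They cannot. Theorem 4.2 shows that, for $q\le M\le n/(112q)$,
  $$t=\Omega\Big(1+\frac{\sqrt{q\min\{q,\log n\}}}{\log M}\Big). \tag{2}$$
  The bound holds already for $V=I$, and it also holds for complex sketches.

- *Can correlation save any polynomial factor on sparse data?*

  It can. Theorem 3.5 attains (2) up to a constant factor whenever $M\ge\mathrm{poly}(q,\kappa)$. It gives $q$ CountSketches that satisfy the guarantee of Woodruff and Zandieh and can be applied in total time
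  $$O\big(\sqrt{q\log n}\cdot\mathrm{nnz}(X)\big)+\mathrm{poly}(q,\kappa)\cdot n.$$
  The correlation has to be partial, since $q$ copies of one sketch need $t=\Omega(q/\log M)$.

- *Is the dependence on the condition number necessary?*

  For real sketches it is. By Theorem 5.1, if $M$ is polynomial in $q$ while $n$ and $\kappa$ are superpolynomial, then $t\ge q^{1-o(1)}$. For unrestricted queries, $M\ge\mathrm{poly}(q)$ and large enough $n$, the optimal cost is $\Theta(1+q/\log M)$.

### 1.2 Our Techniques

- The threshold $\sqrt q$ is visible on two coordinates. Let $x=\cos\varphi\,e_i+\sin\varphi\,e_j$, $s=\sin2\varphi$ and $c_a=\langle S^{(a)}e_i,S^{(a)}e_j\rangle$. The sketch of $x^{\otimes q}$ has squared norm
  $$\prod_a(1+sc_a)\approx\exp\Big(s\sum_ac_a-\frac{s^2}{2}\sum_ac_a^2\Big).$$
  If $i$ and $j$ share one of their $t$ counters, the first sum is about $q/t$. The second is at most $q$. Taking $s\approx1/t$ inflates the norm by $e^{\Omega(q/t^2)}$.

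- Our construction makes the second sum as large as possible. All modes use the same hash function, so two coordinates that collide in one mode collide in every mode. Their random signs then shrink the product enough to absorb the inflation from shared counters. Expectations do not show this shrinkage, so we track a moment of order $1/2$.

- Ill-conditioned queries can isolate the low-order moments of the columns of the sketches, and force these moments to be nearly zero. The columns then obey a tail bound in every fixed direction. This is incompatible with many of them leaning on the same counter.

### 1.3 Related Work

TensorSketch (Pham and Pagh, 2013), its recursive version (Ahle et al., 2020) and its complex version (Sharma et al., 2026) sketch each mode independently and spend $q\cdot\mathrm{nnz}(X)$ time. Recent analyses of Khatri–Rao sketches also use independent factors (Beretta and Musco, 2026; Dai et al., 2026). Song et al. (2021) reuse one subspace embedding in all modes, which takes at least $n$ rows and time quadratic in $n$. We know of no earlier family that satisfies (1) in time $q^{1-\Omega(1)}\mathrm{nnz}(X)+\mathrm{poly}(q,\kappa)\,n$, up to logarithmic factors, and of no earlier lower bound for correlated families.

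Nelson and Nguyen (2013) bound the column sparsity of a single embedding by grouping columns that share large entries. We adapt their pigeonhole argument, using Maurey's sampling method (Pisier, 1981) to allow a linear map after the sparse one.

The split into heavy and light coordinates follows Dasgupta et al. (2010) and Clarkson and Woodruff (2013). Square-root moments of products go back to Kakutani (1948). The logarithmic saving in Theorem 3.5(b) is the "Four Russians" device, in the form used by Liberty and Zucker (2009). The moment condition in Section 5 is a vector-valued analogue of small bias (Naor and Naor, 1993).

## 2 Preliminaries

Throughout, $q\ge2$ and $N=\min\{n,d\}$. The symbol $\otimes$ denotes the column-wise tensor product, and $A_{\star,u}$ is column $u$ of $A$. We write $\mathbf S$ for the Kronecker product of $S^{(1)},\dots,S^{(q)}$, so the left side of (1) is $\|\mathbf SX^{\otimes q}V\|_F^2$. We also write

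$$F(x)=\|\mathbf Sx^{\otimes q}\|^2=\prod_{a=1}^q\|S^{(a)}x\|^2.$$

**Definition 2.1 (Accurate family).** A query $V$ is *$\kappa$-conditioned* if $D\preceq VV^\top\preceq\kappa^2D$ for some diagonal $D$. A random family $(S^{(1)},\dots,S^{(q)})$ is *$(\epsilon,\delta,\kappa)$-accurate* if (1) holds with probability at least $1-\delta$ for each $X\in\mathbb R^{d\times n}$ and each $\kappa$-conditioned $V$. When $\kappa=\infty$, every $V$ is allowed.

Woodruff and Zandieh use queries $V=(\Sigma\otimes K)^\top$, where $K$ is positive definite with condition number $\kappa$. Then $VV^\top$ is the entrywise product of $\Sigma^\top\Sigma$ and $K^2$, so $V$ is $\kappa$-conditioned by the Schur product theorem. Our lower bounds use only queries of their form, with $\Sigma$ a row of ones.

**Definition 2.2 (Sparse family).** A family is *$(t,M,\chi)$-sparse* if the following holds in every outcome. Each $S^{(a)}$ has unit columns and factors as $S^{(a)}=A^{(a)}C$, with a common $C\in\mathbb R^{M\times d}$. Moreover, if $A$ is the vertical stack of the $A^{(a)}$, then

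$$\mathrm{nnz}(C)\le td,\qquad \sum_{u,i}C_{u,i}^2\|A_{\star,u}\|^2\le\chi\|AC\|_F^2=\chi qd.$$

Thus $t$ is the average number of counters that a coordinate updates. The matrix $A$ may be dense, may have any number of rows, and may depend on $C$.

One can take $\chi=1$ if no entry of $AC$ is a sum of terms of opposite signs, or if $C$ and all $A^{(a)}$ have unit columns. Examples are separately applied CountSketch or sparse Johnson–Lindenstrauss matrices, and a CountSketch followed by SRHTs with common signs.

**Lemma 2.3 (Hypercontractivity; O'Donnell, 2014, Theorem 9.21).** If $Y$ is a polynomial of degree at most $j$ in independent uniform signs and $p\ge2$, then $\|Y\|_{L^p}\le(p-1)^{j/2}\|Y\|_{L^2}$.

## 3 CountSketches with Shared Counters

> **Algorithm 1.** Correlated CountSketches
>
> **Input:** $X\in\mathbb R^{d\times n}$ and integers $q,g,B$. **Output:** $S^{(1)}X,\dots,S^{(q)}X$.
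>
> 1. Split $[q]$ into $t=\lceil q/B\rceil$ blocks of size at most $B$. Let $b(a)$ be the block of mode $a$.
> 2. Draw independent uniformly random functions $h=(h_1,h_2):[d]\to[g]^2$, $\ \sigma:[d]\to\{\pm1\}$, $\ \xi_1,\dots,\xi_t:[d]\to[g]$ and $\pi_1,\dots,\pi_q:[g]\to\{\pm1\}$.
> 3. For each column $x$ of $X$, starting from zero counters:
>    - For each nonzero $x_i$ and each $b\in[t]$, add $\sigma(i)x_i$ to $\mathrm{counter}(b,h(i),\xi_b(i))$.
>    - For $a\in[q]$ and $u\in[g]^2$, output $(S^{(a)}x)_u=\sum_{v\in[g]}\pi_a(v)\,\mathrm{counter}(b(a),u,v)$.

**Overview of Algorithm 1.** The sketches are

$$S^{(a)}e_i=\sigma(i)\,\phi_a(i)\,e_{h(i)},\qquad \phi_a(i)=\pi_a(\xi_{b(a)}(i)).$$

Each one is an ordinary CountSketch. We call $\sigma$ the *shared signs* and $\phi_a$ the *private signs*. The family is $(t,tg^3,1)$-sparse, and the running time is $O(t\cdot\mathrm{nnz}(X)+qg^3n)$.

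Fix $\zeta\in(0,1)$ and set

$$g\ge(4q/\zeta)^{100},\quad \theta=\zeta/q,\quad L=\ln(ng),\quad \tau=8\sqrt{L/q},\quad B=\Big\lfloor\frac{\ln g}{8\tau}\Big\rfloor. \tag{3}$$

We use this block size when $\tau<1$, so that $B\ge1$.

The analysis compares $\mathbf S$ with an ideal sketch that is accurate on all tensors. Call $\mathbf i\in[d]^q$ *separated* if $h_1(i_a)\ne h_1(i_{a'})$ whenever $i_a\ne i_{a'}$. Let $P$ be the coordinate projection onto the separated tuples.

**Lemma 3.1 (Ideal sketch).** There is an orthogonal projection $\Pi$ such that $U=\Pi\mathbf SP$ has the following property. For any fixed shared and private signs and any matrix $T$ with $d^q$ rows,

$$\mathbb E_h\|(I-P)T\|_F^2\le\zeta\|T\|_F^2,\qquad \mathbb E_h\big|\|UT\|_F^2-\|T\|_F^2\big|\le\zeta\|T\|_F^2.$$

For the next three lemmas, fix a unit vector $x$. Its *heavy* coordinates are $H=\{i:x_i^2>g^{-1/8}\}$, so $|H|\le g^{1/8}$. Write $x=x_H+x_{\bar H}$ and define

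$$Z_a=\|S^{(a)}x_H\|^2+\|x_{\bar H}\|^2,\qquad W_a=Z_a+\theta\sqrt{Z_a}.$$

**Lemma 3.2 (Light coordinates).** Fix $h|_H$, $\sigma|_H$ and arbitrary private signs. Over the remaining randomness, $\mathbb EF(x)\le\prod_aW_a$.

The next lemma is the main step. It holds however badly the heavy coordinates collide.

**Lemma 3.3 (Heavy coordinates).** There is an event $\mathcal G_x$ of probability at least $1-6/(ng)$ such that $\mathbb E\big[F(x)\mathbf 1_{\mathcal G_x}\,\big|\,h|_H\big]\le e^2$.

**Lemma 3.4.** $\mathbb E\big[\mathbf 1_{\mathcal G_x}\|(\mathbf S-U)x^{\otimes q}\|^2\big]\le31\zeta$.

These lemmas give our upper bound. All five proofs are in Appendix A.

**Theorem 3.5.** There is an absolute constant $c$ such that the following hold for all $n,d$, all $\epsilon,\delta\in(0,1/2]$ and all $\kappa\ge1$.

(a) If $M\ge(q\kappa/(\epsilon\delta))^c$, there is an $(\epsilon,\delta,\kappa)$-accurate, $(t,M,1)$-sparse family with
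$$t=O\Big(1+\frac{\sqrt{q\log(nM)}}{\log M}\Big).$$

(b) If $M\ge(q/(\epsilon\delta))^c$, there is an $(\epsilon,\delta,\infty)$-accurate, $(t,M,1)$-sparse family with $t=O(1+q/\log M)$.

In both cases every $S^{(a)}$ is a CountSketch, and all $S^{(a)}X$ can be computed in total time $O(t\cdot\mathrm{nnz}(X)+Mn)$.

**Remark on the runtime of Theorem 3.5.** We have not optimized $c$, and our additive term is a much larger polynomial than that of the SRHT construction. The gain is in the leading term. Passing the matrices $S^{(a)}X$ to the data structure of Woodruff and Zandieh (2022, Lemma 3.1) gives an estimator of $\|X^{\otimes q}V\|_F^2$ for $\kappa$-conditioned queries. It is built in time $\widetilde O(\sqrt q\cdot\mathrm{nnz}(X)+\mathrm{poly}(q,\kappa,1/\epsilon)\,n)$.

## 4 A Matching Lower Bound

For a sparse family, define the unit vectors $y_i=q^{-1/2}ACe_i$. Then

$$\langle y_i,y_j\rangle=\frac1q\sum_a\langle S^{(a)}e_i,S^{(a)}e_j\rangle.$$

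Accuracy prevents these vectors from clustering around a few directions.

**Lemma 4.1.** Consider a $(\frac12,\frac1{10},1)$-accurate sparse family. Let $0<\rho\le1/4$, $R\ge1$ and $N\ge9R/\rho$. Suppose that in every outcome there are at most $R$ unit vectors such that at least half of the $y_i$ have inner product at least $\sqrt{2\rho}$ with one of them. Then
$$\rho^2q\le4\ln(14R/\rho).$$
If $S^{(1)}=\dots=S^{(q)}$ in every outcome, then $\rho q\le2\ln(14R/\rho)$.

A sparse factorization always produces such directions, which yields the lower bound.

**Theorem 4.2.** Let $q\le M\le N/(112q)$. Every $(\frac12,\frac1{10},1)$-accurate, $(t,M,\chi)$-sparse family satisfies:

(a) $t\chi=\Omega\big(\sqrt{q\min\{q,\log N\}}/\log M\big)$.

(b) $t=\Omega(\min\{q,\log N\}/\log M)$, whatever the value of $\chi$.

(c) $t\chi=\Omega(q/\log M)$, if $S^{(1)}=\dots=S^{(q)}$ in every outcome.

Both proofs are in Appendix B. Since $t\ge1$, part (a) and Theorem 3.5 give the tight bound (2).

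The theorem extends to complex families. Separating real and imaginary parts at most doubles $t$ and $M$. It leaves $\chi$ unchanged, and also $F(x)$ for real $x$, which determines accuracy when $\kappa=1$.

**Remark on the scope of Theorem 4.2.** When $q=O(\log N)$, part (b) is tight with no restriction on cancellation. For larger $q$ and unbounded $\chi$, we do not close the gap between (b) and Theorem 3.5. An unrestricted factorization $AC$ is the transpose of a linear static data structure, and strong lower bounds for those are tied to matrix rigidity (Dvir et al., 2019). Our bounds concern guarantee (1) in the model of Definition 2.2. They do not exclude faster kernel approximation by other means.

## 5 Ill-Conditioned Queries

Theorem 3.5(a) lets the number of counters grow with $\kappa$. We now show that without this growth almost no work can be shared.

**Theorem 5.1.** Let $k\ge2$ be even, and suppose $\min\{n,d,\kappa^2\}\ge3q^{3k}$. Every real $(\frac12,\frac1{10},\kappa)$-accurate, $(t,M,\chi)$-sparse family satisfies
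$$t\chi\ge\frac{q}{1600\,k\,(32M)^{2/k}}.$$

The proof is in Appendix C. Three choices of $k$ are useful.

- If $M=q^{O(1)}$ and $\min\{n,d,\kappa\}=q^{\omega(1)}$, letting $k$ grow slowly gives $t\chi\ge q^{1-o(1)}$.
- Taking $k=2\lceil\log_2M\rceil$ gives $t\chi=\Omega(q/\log M)$. So Theorem 3.5(b) is optimal once $N\ge3q^{6\lceil\log_2M\rceil}$.
- For fixed $k$ and $N\ge\kappa^2=3q^{3k}$, achieving $t\chi\le q^{0.9}$ requires $M\ge\kappa^{1/30-o(1)}$. So Theorem 3.5(a) needs a polynomial dependence on $\kappa$.

## Appendix A. Analysis of Algorithm 1

### A.1 Proof of Lemma 3.1

A tuple fails to be separated with probability at most $q^2/g\le\zeta$. This proves the first inequality.

Index the output coordinates of $\mathbf S$ by $(\gamma,\mathbf u)\in[g]^q\times[g]^q$, recording the values of $h_1$ and $h_2$. For a given $\gamma$, let $J_1,\dots,J_k\subseteq[q]$ be its level sets. The coordinates $(\gamma,\mathbf u)$ with $\mathbf u$ constant on each $J_l$ span a copy of $(\mathbb R^g)^{\otimes k}$. On this copy, let $\Pi$ apply the centering projection $I-\mathbf 1\mathbf 1^\top/g$ in each factor. Let $\Pi$ vanish on all coordinates outside these copies.

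Now fix $h_1$ and $\gamma$. Let $I_l\subseteq[d]$ be the preimage under $h_1$ of the value of $\gamma$ on $J_l$. The separated tuples that $h_1$ maps to $\gamma$ are exactly those that take a single value $j_l\in I_l$ on each $J_l$. Let $T_\gamma$ consist of the corresponding rows of $T$.

On these rows $U$ acts as the Kronecker product of maps $G_1,\dots,G_k$, where

$$G_le_j=\pm\big(e_{h_2(j)}-\mathbf 1/g\big),\qquad j\in I_l,$$

with signs that do not depend on $h_2$. The sets $I_l$ are disjoint, so the $G_l$ are independent.

The diagonal entries of $G_l^\top G_l$ equal $1-1/g$. The entries above the diagonal are centered and pairwise uncorrelated, with variance $\frac1g(1-\frac1g)$. Hence, for any matrix $Y$,

$$\mathbb E\|G_lY\|_F^2=(1-\tfrac1g)\|Y\|_F^2,\qquad \mathbb E\|G_lY\|_F^4\le\Big((1-\tfrac1g)^2+\tfrac2g(1-\tfrac1g)\Big)\|Y\|_F^4\le\|Y\|_F^4.$$

Apply this one factor at a time. The squared norm $N_\gamma$ of the image of $T_\gamma$ has mean at least $(1-q/g)\|T_\gamma\|_F^2$ and second moment at most $\|T_\gamma\|_F^4$. Therefore

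$$\mathbb E\big(N_\gamma-\|T_\gamma\|_F^2\big)^2\le(2q/g)\|T_\gamma\|_F^4.$$

Finally, $\|UT\|_F^2=\sum_\gamma N_\gamma$ and $\|PT\|_F^2=\sum_\gamma\|T_\gamma\|_F^2$. The expected absolute error is thus at most $(\sqrt{2q/g}+q^2/g)\|T\|_F^2\le\zeta\|T\|_F^2$. ∎

### A.2 Proof of Lemma 3.2

Put $\nu=g^{-1/8}$. Let $\mu_u=\sum_{i\notin H,\,h(i)=u}x_i^2$ be the light mass in bucket $u$, and let $\mu=\max_u\mu_u$.

Expand $\mathbb E\sum_u\mu_u^q$ over $q$-tuples of light indices. Each index after the first either repeats an earlier one, which has total weight at most $(q-1)\nu$, or is new and lands in the same bucket with probability $g^{-2}$. Since $q\nu\le1$,

$$\mathbb E\mu^q\le\big(g^{-2}+(q-1)\nu\big)^{q-1}\le(q\nu)^{q/2}.$$

Given $h$, the variable $Y_a=\|S^{(a)}x\|^2-Z_a$ is a polynomial of degree at most two in the light shared signs. Its second moment is at most

$$4\sum_u(S^{(a)}x_H)_u^2\,\mu_u+2\sum_u\mu_u^2\le4\mu Z_a.$$

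Apply Lemma 2.3 with $p=2q$ and then average over $h$. By (3),

$$\|Y_a\|_{L^{2q}}\le4q(q\nu)^{1/4}\sqrt{Z_a}\le\theta\sqrt{Z_a}.$$

Hölder's inequality now gives $\mathbb EF(x)\le\prod_a\|Z_a+Y_a\|_{L^q}\le\prod_aW_a$. ∎

### A.3 Proof of Lemma 3.3

Condition on $h|_H$ and $\sigma|_H$. Let $\Gamma$ be the set of ordered pairs of distinct $i,j\in H$ with $h(i)=h(j)$. Then

$$Z_a=1+\sum_{(i,j)\in\Gamma}\sigma(i)\sigma(j)x_ix_j\,\phi_a(i)\phi_a(j).$$

Let $s=\big(\sum_\Gamma x_i^2x_j^2\big)^{1/2}\le1$ and define

$$\mathcal G_x=\{s\le\tau\}\cup\Big\{\prod_aW_a\le1\Big\}.$$

This event depends only on the variables fixed in Lemma 3.2. It therefore suffices to prove two bounds: $\mathbb E\prod_aW_a\le e^2$ when $s\le\tau$, and $\Pr[\prod_aW_a>1]\le6e^{-L}$ when $s>\tau$.

**Counter collisions.** Let $r_b=|H|-|\xi_b(H)|$ and $r=\sum_br_b$. If the values of $\xi_b$ on $H$ are revealed in turn, each repeats an earlier one with probability at most $|H|/g$. Hence

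$$\mathbb Eg^{r/4}\le\big(1+|H|g^{-3/4}\big)^{t|H|}\le e^{t/\sqrt g}\le e. \tag{4}$$

Given $\xi=(\xi_1,\dots,\xi_t)$, the $W_a$ are independent, because $W_a$ depends only on $\pi_a$. Write $b=b(a)$. At most $2r_b^2$ ordered pairs of distinct heavy indices share a value of $\xi_b$, so Cauchy–Schwarz gives $\mathbb E[Z_a\mid\xi]\le1+2sr_b$. By Jensen's inequality,

$$\mathbb E[W_a\mid\xi]\le(1+\theta)(1+2sr_b)\le e^{\theta+2sr_b}. \tag{5}$$

**The case $s\le\tau$.** We have $2B\tau\le\frac14\ln g$. By (4) and (5),
$$\mathbb E\prod_aW_a\le e^{q\theta}\,\mathbb Ee^{2B\tau r}\le e^2.$$

**The case $s>\tau$.** We claim that

$$\mathbb E\big[\sqrt{W_a}\mid\xi\big]\le\exp\big(\theta-s^2/30+2sr_b\big). \tag{6}$$

If $r_b\ge1$, this follows from (5), Jensen's inequality and $s^2/30\le sr_b$.

If $r_b=0$, the signs $\phi_a(i)$ for $i\in H$ are independent. Then $\Delta=Z_a-1$ has mean zero and variance $v=2s^2\le2$. Lemma 2.3 gives $\mathbb E\Delta^4\le81v^2$, so $\mathbb E|\Delta|^3\le9v^{3/2}$. Hence

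$$\mathbb E\big[(\sqrt{Z_a}+1)^2\Delta^2\big]\le\mathbb E\big[(4+2\Delta)\Delta^2\big]\le4v+18v^{3/2}\le30v.$$

Apply Cauchy–Schwarz to $v=\mathbb E\big[(\sqrt{Z_a}-1)\cdot(\sqrt{Z_a}+1)\Delta\big]$. This gives $v^2\le(2-2\mathbb E\sqrt{Z_a})\cdot30v$, that is, $\mathbb E\sqrt{Z_a}\le1-s^2/30$. Since $\sqrt{W_a}\le\sqrt{Z_a}+\theta/2$, claim (6) follows.

By (4) and Markov's inequality, $r\le4L/\ln g$ except with probability $e^{1-L}$. In that case $2Br\le L/\tau=q\tau/64\le qs/64$. Multiplying (6) over all modes gives

$$\mathbb E\Big[\prod_a\sqrt{W_a}\;\Big|\;\xi\Big]\le\exp\Big(1-\frac{qs^2}{30}+\frac{qs^2}{64}\Big)\le\exp\Big(1-\frac{q\tau^2}{64}\Big)=e^{1-L}.$$

By Markov's inequality again, $\Pr[\prod_aW_a>1]\le2e^{1-L}\le6e^{-L}$. ∎

### A.4 Proof of Lemma 3.4

Write $z=x^{\otimes q}$. Let $\mathcal E$ be the event that $h$ is injective on $H$. Then $\Pr[\mathcal E^c]\le|H|^2/g^2\le\zeta$.

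Let $Q$ be $P$ or $I-P$. Fix $h$ and the private signs, expand $\|\mathbf SQz\|^2$ over pairs of tuples $(\mathbf i,\mathbf j)$, and average over $\sigma$. The terms with $\mathbf i=\mathbf j$ sum to $\|Qz\|^2$.

Any other term vanishes unless $h(i_a)=h(j_a)$ for all $a$ and each index occurs an even number of times in $(\mathbf i,\mathbf j)$. In that case the term is $\pm z_{\mathbf i}z_{\mathbf j}$, where $z_{\mathbf i}z_{\mathbf j}\ge0$ and the sign is a product of private signs.

The sum of these other terms can only increase if we replace $Q$ by $I$ and every private sign by $+1$. It then equals $\mathbb E_\sigma F_0(x)-1$, where $F_0$ is $F$ with all private signs $+1$. On $\mathcal E$ every $Z_a$ equals $1$, so Lemma 3.2 gives $\mathbb E[F_0(x)\mid h|_H]\le(1+\theta)^q\le1+2\zeta$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mathbf SQz\|^2\big]\le\mathbb E\big[\mathbf 1_{\mathcal E}\|Qz\|^2\big]+2\zeta. \tag{7}$$

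Now use the identities

$$\mathbf S-U=\mathbf S(I-P)+(I-\Pi)\mathbf SP,\qquad \|(I-\Pi)\mathbf SPz\|^2=\|\mathbf SPz\|^2-\|Uz\|^2. \tag{8}$$

By (7) and Lemma 3.1, each of the two summands, applied to $z$, contributes expected squared norm at most $3\zeta$ on $\mathcal E$. So $\mathbb E[\mathbf 1_{\mathcal E}\|(\mathbf S-U)z\|^2]\le12\zeta$.

On $\mathcal E^c\cap\mathcal G_x$, use $\|(\mathbf S-U)z\|^2\le2F(x)+2\|Uz\|^2$. By Lemmas 3.3 and 3.1, this event contributes at most

$$2e^2\Pr[\mathcal E^c]+2(\Pr[\mathcal E^c]+\zeta)\le19\zeta.\qquad∎$$

### A.5 Proof of Theorem 3.5

Set $g=\lfloor M^{1/4}\rfloor$ and $\zeta=\epsilon^2\delta/(10^4\kappa^2)$, with $\kappa$ replaced by $1$ in part (b). For large enough $c$, the condition on $g$ in (3) holds. Also $tg^3\le qg^3\le M$, which gives the number of counters and the running time. Let $T=X^{\otimes q}V$.

**Part (a).** If $\tau\ge1$, then $q\le8\sqrt{qL}$ and the claim follows from part (b). Otherwise run Algorithm 1 with the parameters (3). Then $t\le1+128\sqrt{qL}/\ln g$.

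Let $x_1,\dots,x_n$ be the columns of $X$. Since $V$ is $\kappa$-conditioned,

$$\|T\|_F^2\ge\sum_jD_{jj}\|x_j\|^{2q},\qquad \|(\mathbf S-U)T\|_F^2\le\kappa^2\sum_jD_{jj}\|(\mathbf S-U)x_j^{\otimes q}\|^2.$$

Let $\mathcal G$ be the intersection of the events $\mathcal G_{x_j/\|x_j\|}$ over the nonzero columns. It fails with probability at most $6/g\le\delta/3$. Lemma 3.4 gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|(\mathbf S-U)T\|_F^2\big]\le31\zeta\kappa^2\|T\|_F^2.$$

Apply Markov's inequality to this bound and to Lemma 3.1, each with failure probability $\delta/3$. With probability at least $1-\delta$,

$$\|(\mathbf S-U)T\|_F\le\tfrac{\epsilon}{10}\|T\|_F,\qquad \|UT\|_F^2\in\big(1\pm\tfrac{\epsilon}{10}\big)\|T\|_F^2.$$

These imply (1).

**Part (b).** Take $B=\lfloor\log_2g\rfloor$. Let $\xi_b(i)$ be uniform in $\{\pm1\}^B$, and let the maps $\pi_a$ within a block read distinct coordinates. Then $t=O(1+q/\log M)$, and all private signs are independent.

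Consequently $\mathbb E[\|\mathbf SQT\|_F^2\mid h]=\|QT\|_F^2$ for $Q\in\{P,I-P\}$ and every $T$. By (8) and Lemma 3.1, $\mathbb E\|(\mathbf S-U)T\|_F^2\le4\zeta\|T\|_F^2$. Markov's inequality finishes the proof as in part (a). ∎

## Appendix B. Lower Bound for Well-Conditioned Queries

Let $\mathcal A$ consist of the normalized nonzero columns of $A$ and their negatives, so $|\mathcal A|\le2M$. Each $y_i$ is a nonnegative combination of elements of $\mathcal A$ with total weight

$$\Lambda_i=q^{-1/2}\sum_u|C_{u,i}|\,\|A_{\star,u}\|\ge1.$$

By Cauchy–Schwarz and Definition 2.2,

$$1\le\frac1d\sum_i\Lambda_i\le\sqrt{t\chi}. \tag{9}$$

### B.1 Proof of Lemma 4.1

Fix an outcome. Assign each of the covered $y_i$ to one direction that covers it. A resulting class $I$ satisfies $\|\sum_{i\in I}y_i\|^2\ge2\rho|I|^2$. Inner products are at most $1$, so at least $\rho|I|^2$ ordered pairs in $I$ have $\langle y_i,y_j\rangle\ge\rho$. Call such pairs *close*.

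By convexity there are at least $\rho d^2/(4R)$ close pairs in total. Since $d\ge8R/\rho$, at least $\rho d^2/(8R)$ of them have $i\ne j$.

Choose $\varphi$ with $\sin2\varphi=\rho/2$, and let $n'=\lceil8R/\rho\rceil\le9R/\rho\le n$. Independently of the family, draw $n'$ columns $x=\cos\varphi\,e_i+\sin\varphi\,e_j$, each with a fresh uniform pair $i\ne j$. Pad $X$ with zero columns and let $V=I$.

With probability at least $1-1/e$, some column comes from a close pair. With probability at least $9/10$, the values $F(x)$ sum to at most $\frac32n'\le14R/\rho$. So both events occur in some outcome.

For a close pair, put $c_a=\langle S^{(a)}e_i,S^{(a)}e_j\rangle\in[-1,1]$. Then $\sum_ac_a\ge\rho q$. Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$\ln(14R/\rho)\ge\ln F(x)=\sum_a\ln\Big(1+\frac{\rho c_a}{2}\Big)\ge\frac{\rho^2q}{2}-\frac{\rho^2q}{4}.$$

If the sketches are identical, every $c_a$ is at least $\rho$. Taking $\varphi=\pi/4$ instead gives $F(x)\ge(1+\rho)^q\ge e^{\rho q/2}$. ∎

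### B.2 Proof of Theorem 4.2

**Parts (a) and (c).** Put $p=4t\chi$ and $\ell=\ln(112qM)$, so that $\ell=\Theta(\log M)$ and $\ell\le\ln N$. We may assume $p\le q$. By (9), at least half of the indices have $\Lambda_i^2\le p$.

Fix such an index and an integer $k$ with $1\le k\le\min\{p,\ln N/\ell\}$. There is a distribution on $\mathcal A$ with mean $y_i/\Lambda_i$. The sum $z$ of $k$ independent samples from it satisfies

$$\mathbb E\langle z,y_i\rangle=k/\Lambda_i,\qquad \mathbb E\|z\|\le\sqrt{k+k^2/\Lambda_i^2}.$$

Hence some nonzero value of $z$ has

$$\frac{\langle z,y_i\rangle}{\|z\|}\ge\sqrt{\frac{k}{\Lambda_i^2+k}}\ge\sqrt{\frac{k}{2p}}.$$

There are at most $R=(2M)^k$ possible sums. With $\rho=k/(4p)$, we have $14R/\rho\le56q(2M)^k\le e^{k\ell}\le N$. Lemma 4.1 therefore gives $p^2\ge kq/(64\ell)$. For the largest permitted $k$,

$$p^2\ge\frac{q}{128\ell}\min\Big\{p,\frac{\ln N}{\ell}\Big\}.$$

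So $p\ge q/(128\ell)$ or $p\ge\sqrt{q\ln N/128}\,/\ell$, which proves (a). For identical sketches, $k=1$ and the second bound of Lemma 4.1 give $p\ge q/(8\ell)$, which proves (c).

**Part (b).** At least half of the columns of $C$ have at most $2t$ nonzero entries. The corresponding $y_i$ lie in at most $M^{2t}$ subspaces of dimension at most $2t$. The unit sphere of each subspace has a $\frac12$-net of size at most $5^{2t}$, and unit vectors within distance $\frac12$ have inner product at least $\frac78$.

Take $R=(5M)^{2t}$ and $\rho=1/4$. Either $N<36R$, or Lemma 4.1 gives $q\le64\ln(56R)$. In both cases (b) follows. ∎

## Appendix C. Proof of Theorem 5.1

Let $r=q^{3k}$ and $\beta=\frac1{10}\sqrt{q/(t\chi)}$. If $\beta\le2$, the theorem is immediate. So assume $\beta>2$, which by (9) implies $q>400$.

**The hard instance.** Choose $r+1$ distinct coordinates uniformly at random and rename them $0,1,\dots,r$. Put $u_a=S^{(a)}e_0$ and $c_{a,i}=\langle u_a,S^{(a)}e_i\rangle$. Call $i\in[r]$ *typical* if

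$$\sum_ac_{a,i}^2\le2\qquad\text{and}\qquad\Lambda_i\le5\sqrt{t\chi}.$$

Apply accuracy with $V=I$ to each of the two datasets whose only nonzero column is $(e_0\pm e_i)/\sqrt2$. With probability at least $0.8$, both products $\prod_a(1\pm c_{a,i})$ are at least $1/2$. Multiplying them gives $\sum_ac_{a,i}^2\le\ln4<2$.

By (9), the second condition fails with probability at most $0.2$. By Markov's inequality, with probability at least $0.2$ at least $r/2$ indices are typical.

Let $X$ consist of the columns $x_i=e_0+e_i/q$ for $i\in[r]$, then $r$ copies of $e_0$, then zeros. Let $v\in\mathbb R^n$ equal $1$, $-1$ and $0$ on these three groups. The query $V=(I+vv^\top)^{1/2}$ is $\kappa$-conditioned because $1+2r\le\kappa^2$. Define

$$T=X^{\otimes q}v=\sum_{i=1}^r\big(x_i^{\otimes q}-e_0^{\otimes q}\big).$$

The summands are orthogonal, and each has squared norm $(1+q^{-2})^q-1\le1$. Hence $\|X^{\otimes q}V\|_F^2=\|X^{\otimes q}\|_F^2+\|T\|^2\le4r$. Accuracy then gives $\|\mathbf ST\|^2\le6r$ with probability at least $0.9$. Fix an outcome in which this holds and at least $r/2$ indices are typical.

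**A direction shared by many columns.** Let $Q$ be the orthogonal projection onto the stacked vectors $(w_1,\dots,w_q)$ with $w_a\perp u_a$ for all $a$. For typical $i$,
$$\langle Qy_i,y_i\rangle\ge1-2/q\ge1/2.$$
Expanding the first $y_i$ over $\mathcal A$ shows that some $\alpha\in\mathcal A$ has $\langle Q\alpha,y_i\rangle\ge1/(2\Lambda_i)\ge\beta/\sqrt q$.

Up to sign there are at most $M$ choices of $\alpha$. Take the most frequent one and normalize $Q\alpha$. This gives a unit vector $w$ with $w_a\perp u_a$ for all $a$, and

$$\Big|\sum_a\langle w_a,S^{(a)}e_i\rangle\Big|\ge\beta\quad\text{for at least }\frac{r}{2M}\text{ indices }i\in[r]. \tag{10}$$

**Low-order moments.** Let $\lambda_a=\|w_a\|$ and $\hat w_a=w_a/\lambda_a$, with $\hat w_a=0$ if $\lambda_a=0$. Define

$$\omega_i=\prod_a\Big(1+\frac{c_{a,i}}q\Big)\in\Big[\frac14,3\Big],\qquad z_{a,i}=\frac{\langle\hat w_a,S^{(a)}e_i\rangle}{2(1+c_{a,i}/q)}\in[-1,1].$$

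For nonempty $J\subseteq[q]$, consider the product tensor with factor $\hat w_a$ for $a\in J$ and factor $u_a$ otherwise. It has norm at most $1$ and is orthogonal to $\mathbf Se_0^{\otimes q}$. Its inner product with $\mathbf Sx_i^{\otimes q}$ is $(2/q)^{|J|}\omega_i\prod_{a\in J}z_{a,i}$. Testing $\mathbf ST$ against it gives

$$\Big|\sum_{i=1}^r\omega_i\prod_{a\in J}z_{a,i}\Big|\le(q/2)^{|J|}\sqrt{6r}. \tag{11}$$

**The tail bound.** For $z\in[-1,1]^q$, let $f(z)=\mathbb E\big(\sum_a\lambda_a\eta_a\big)^k$, where the $\eta_a\in\{\pm1\}$ are independent with means $z_a$. This is a multilinear polynomial of degree at most $k$ with nonnegative coefficients. The coefficients sum to $(\sum_a\lambda_a)^k\le q^{k/2}$. The constant term is at most $k^{k/2}$, by Lemma 2.3. Writing $z_i=(z_{a,i})_a$, inequality (11) and $r=q^{3k}$ give

$$\sum_i\omega_if(z_i)\le3rk^{k/2}+q^{k/2}(q/2)^k\sqrt{6r}\le4rk^{k/2}.$$

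On the other hand, $f(z)\ge(\sum_a\lambda_az_a)^k\ge0$ by Jensen's inequality. The quantity $2\sum_a\lambda_az_{a,i}$ differs from the sum in (10) by at most $\sqrt q/(q-1)\le\beta/2$. So $f(z_i)\ge(\beta/4)^k$ for every index counted in (10). Therefore

$$\frac{r}{8M}\Big(\frac\beta4\Big)^k\le4rk^{k/2}.$$

This rearranges to $q/(1600\,t\chi)=(\beta/4)^2\le k(32M)^{2/k}$, which proves the theorem. ∎
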